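# The Path Integral Sampler Bound: a Markov chain approach without stochastic calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the Wasserstein guarantee for the Path Integral Sampler (PIS) of Zhang and Chen. The proof compares the sampler with an explicit Markov chain that reaches the target in the same number of steps. One integration by parts shows that each step of this chain is an Euler step plus a small centered error, and summing the errors gives the theorem. The argument needs no stochastic differential equation, no Itô or Girsanov formula, and no regularity in time, and it quotes no functional inequality. For an $L$-Lipschitz optimal policy it gives the bound $e^{LT}\sqrt{Td}\,(L\Delta t+\sqrt{T\epsilon})$. This implies the original $\mathcal O(\sqrt{Td(\Delta t+\epsilon)})$ under fewer assumptions.

## 1 Introduction

The task behind this paper is to sample from a density $\mu$ on $\mathbb R^d$ in finitely many steps. PIS (Zhang & Chen, 2022) does so by learning a control that steers a Brownian particle toward $\mu$ over a horizon $T$, and simulating the controlled particle with step size $\Delta t$. Its main guarantee is their Theorem 2, stated formally as their Theorem 5. If the learned policy is within squared distance $d\epsilon$ of a Lipschitz optimal policy, then the output is within $\mathcal O(\sqrt{Td(\Delta t+\epsilon)})$ of $\mu$ in the Wasserstein distance $W_2$.

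The proofs of such bounds known to us compare the sampler with a continuous-time process. They must construct that process, identify its terminal law, and estimate how its drift moves between grid times. Zhang and Chen take the first two steps from the theory of Schrödinger bridges (Dai Pra, 1991; Tzen & Raginsky, 2019). For the third they combine Hölder continuity in time with a moment lemma of Huang et al. (2021). Wang & Zhang (2025) obtain a discretization error $\mathcal O(d\Delta t)$ under additional smoothness.

The closest work is Koike (2026, Theorem 3.1), which proves a bound of the same form as ours for denoising diffusion models. It uses the continuous-time Föllmer process, whose drift is a martingale, so that the local errors are centered. This is the most economical earlier route we know. Cancellation between local errors was used before by Arsenyan et al. (2025) and Beyler & Bach (2025). We borrow that idea, and we do not claim the rate $\sqrt d\,\Delta t$ as new. Analyses carried out directly in discrete time are known for total variation and relative entropy (Li et al., 2023; Reeves & Pfister, 2025).

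In this work we remove the continuous-time process from the Wasserstein proof, and all three steps go with it. The comparison chain is given by a formula, its terminal law is a telescoping product, and nothing happens between grid times. Our contributions are the following. 1) We prove the PIS bound from calculus and conditional expectation alone. The whole proof is Lemma 1 and Appendix A. 2) The proof drops the growth and time-regularity hypotheses of the original theorem and gives an explicit constant.

Zhang and Chen also use the words "main theorem" for their Theorem 1, the classical fact that the optimal control samples exactly. Our proof of the bound does not use it. For completeness we derive it from the same Lemma 1, as Proposition 1.

## 2 Sampling problem and optimal policy

We first fix notation. Write $\gamma_t$ for the density of $\mathcal N(0,tI)$. For a random vector $Z$, write $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$ and $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$. After a translation, the Dirac initial distribution sits at the origin.

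### 2.1 The sampler

Let $h=\Delta t=T/N$ and $t_k=kh$. Given a measurable policy $u$, PIS outputs $\hat x_N$, where

$$
\hat x_0=0,\qquad \hat x_{k+1}=\hat x_k+h\,u_{t_k}(\hat x_k)+\xi_k, \tag{1}
$$

and the $\xi_k$ are independent with law $\mathcal N(0,hI)$.

### 2.2 The optimal policy

The policy that PIS tries to learn is given by

$$
\phi_T=\frac{\mu}{\gamma_T},\qquad \phi_t=\gamma_{T-t}*\phi_T\quad(0\le t<T),\qquad u_t^*=\nabla\log\phi_t . \tag{2}
$$

As this definition requires, $\phi_t$ is assumed finite throughout. Note that $\phi_0(0)=\int\mu=1$. The Wasserstein bound uses formula (2) but not the optimality of $u^*$.

## 3 PIS as a perturbation of an exact chain

### 3.1 Exact transitions and their moments

For $0\le s<t\le T$, consider Doob's transform of the Gaussian kernel,

$$
q_{s,t}(x,y)=\gamma_{t-s}(y-x)\,\frac{\phi_t(y)}{\phi_s(x)} . \tag{3}
$$

Its first two moments are given by Tweedie's formula (see Efron, 2011).

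**Lemma 1.** *Let $\delta=t-s$. Then $q_{s,t}(x,\cdot)$ is a probability density with all exponential moments. Its mean is $x+\delta u_s^*(x)$ and its covariance is $\delta I+\delta^2\nabla u_s^*(x)$.*

*Proof.* Since $\phi_s=\gamma_\delta*\phi_t$, completing the square gives

$$
\int e^{\theta\cdot(y-x)}q_{s,t}(x,y)\,dy=e^{\delta|\theta|^2/2}\,\frac{\phi_s(x+\delta\theta)}{\phi_s(x)} .
$$

This equals $1$ at $\theta=0$. It is finite for every $\theta$, hence smooth in $\theta$. Differentiate its logarithm once and twice at $\theta=0$. ∎

### 3.2 Wasserstein distance bound

By Lemma 1, an exact transition has the same mean as an Euler step under $u^*$. The following condition makes their fluctuations close as well.

**Condition 1.** For $k=0,\dots,N$, the function $\log\phi_{t_k}$ is differentiable on $\mathbb R^d$ and its gradient $u^*_{t_k}$ is $L$-Lipschitz.

**Theorem 1** (Proof in Appendix A). *Assume Condition 1, and suppose that $\mathbb E|u_{t_k}(\hat x_k)-u^*_{t_k}(\hat x_k)|^2\le d\epsilon$ for all $k<N$. Then*

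$$
W_2\big(\operatorname{Law}(\hat x_N),\mu\big)\le e^{LT}\sqrt{Td}\,\big(L\Delta t+\sqrt{T\epsilon}\big). \tag{4}
$$

**Recovering the original statement:** Zhang and Chen assume $|u_t-u_t^*|^2\le d\epsilon$, together with

$$
|u_t^*(x)|^2\le C_0(1+|x|^2),\qquad |u_s^*(x)-u_t^*(y)|\le C_1\big(|x-y|+|s-t|^{1/2}\big).
$$

These imply our hypotheses with $L=C_1$. Since $\Delta t\le\sqrt{T\Delta t}$, the Cauchy–Schwarz inequality turns (4) into

$$
W_2\big(\operatorname{Law}(\hat x_N),\mu\big)\le K\sqrt{Td(\Delta t+\epsilon)},\qquad K=e^{C_1T}\sqrt{T(1+C_1^2)} .
$$

This is their theorem, with $K$ independent of $d$, $\Delta t$, $\epsilon$ and $C_0$. Their implicit constant also grows exponentially in $T$: it absorbs $(C_3^{T/\Delta t}-1)/T$, where $C_3\ge1+C_1\Delta t$. Section 4 shows that the constant cannot be independent of $T$.

### 3.3 Exactness of the optimal control

Let $\mathcal Q^u$ be the path law of $dx_t=u_t\,dt+dw_t$ with $x_0=0$, where $w$ is a Brownian motion. For adapted controls of finite energy $\mathbb E\int_0^T|u_t|^2dt$, the PIS cost is

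$$
J(u)=\mathbb E\Big[\int_0^T\tfrac12|u_t|^2dt-\log\phi_T(x_T)\Big].
$$

Define $\mathcal P$ by $d\mathcal P=\phi_T(x_T)\,d\mathcal Q^0$. Equivalently, $\mathcal P(\tau)=\mathcal Q^0(\tau\mid x_T)\,\mu(x_T)$ for a trajectory $\tau$.

**Proposition 1** (Proof in Appendix B). *The equation controlled by $u^*$ has a solution, unique in law, and $\mathcal Q^{u^*}=\mathcal P$. In particular $x_T\sim\mu$. If $D_{\rm KL}(\mu\|\gamma_T)<\infty$, then $u^*$ minimizes $J$, and every minimizer induces $\mathcal P$.*

The entropy assumption is needed for the last sentence, because without it no control of finite energy reaches $\mu$.

## 4 Examples

Two Gaussian targets test the two terms of (4).

**Policy error:** Let $\mu=\gamma_T$, so that $u^*=0$ and $L=0$. Let $u$ be a constant vector of squared length $d\epsilon$. The output law is $\mu$ translated by $Tu$, so $W_2=T\sqrt{d\epsilon}$ and (4) is an equality. Letting $\Delta t\to0$ shows that any valid constant $K$ is at least $\sqrt T$.

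**Discretization error:** Let $T=1$ and $\mu=\gamma_2$, so that $u_t^*(x)=x/(1+t)$ and $L=1$. With $u=u^*$, the output law is $\gamma_v$, where $v=\sum_{k=1}^N4h/(1+t_k)^2$. Subtracting this from the telescoping sum $2=\sum_{k=1}^N4h/\big((1+t_{k-1})(1+t_k)\big)$ gives

$$
2-v=\sum_{k=1}^N\frac{4h^2}{(1+t_{k-1})(1+t_k)^2}\ge\frac h2 .
$$

Hence $W_2=\sqrt d\,(\sqrt2-\sqrt v)\ge\sqrt d\,h/6$, and the order $\sqrt d\,\Delta t$ is sharp. Koike (2026) gives a similar lower bound for denoising diffusion models.

## 5 Conclusion

**Contributions.** The PIS guarantee is a statement about a finite Markov chain, and it has a proof that stays in discrete time. The exact step and the Euler step have equal means, one integration by parts couples their fluctuations, and the resulting errors are orthogonal.

**Limitations.** Like the original theorem, ours assumes a globally Lipschitz optimal policy, and its constant is exponential in $LT$. It does not address whether training achieves a given $\epsilon$. Proposition 1 concerns continuous time, and its proof does use stochastic calculus.

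## 6 Reproducibility Statement

All results are mathematical. Theorem 1 depends only on Lemma 1 and Appendix A, and the citations there serve only as attribution. The outside results used for Proposition 1 are listed at the start of Appendix B.

## A Proof of Theorem 1

### A.1 Preliminary lemma

The next lemma is a centered form of the Gaussian transport–information inequality, which is usually deduced from the inequalities of Gross (1975) and Talagrand (1996). We prove it directly. The use of a monotone map and integration by parts follows Talagrand (1996) and Cordero-Erausquin (2002). Coupling by Gibbs updates appears in Marton (2004).

**Lemma 2.** *Let $p=e^g\gamma_h$ be a probability density on $\mathbb R^d$, with $g\in C^1$ and $\int(|y|^2+|\nabla g|^2)\,p<\infty$. There is a pair $Y\sim p$, $\xi\sim\gamma_h$ such that*

$$
\operatorname{Var}(Y-\xi)\le h^2\operatorname{Var}\big(\nabla g(Y)\big).
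$$

*Proof.* **One dimension.** Let $S$ be the increasing bijection of $\mathbb R$ that carries $p$ to $\gamma_h$, so that $\gamma_h(S)S'=p$. Take $Y\sim p$ and $\xi=S(Y)$, and put

$$
D=y-S,\qquad H=h\big(p-\gamma_h(S)\big).
$$

We have $hp'=(hg'-y)p$, $\;h(\gamma_h(S))'=-Sp$ and $D'=1-p/\gamma_h(S)$. Therefore

$$
H'=(hg'-D)\,p,\qquad HD'=-\frac{H^2}{h\,\gamma_h(S)}\le0 .
$$

Both $H$ and $HD$ vanish at $\pm\infty$. Indeed, $p$ and $p'$ are integrable, so $p\to0$ and hence $H\to0$. The function $G=|y|+|S|$ dominates $|D|$ and is increasing near $+\infty$. Also $GH'$ is integrable, because $y,S,g'\in L^2(p)$. Thus $|HD|(y)\le\int_y^\infty G|H'|\to0$ as $y\to+\infty$, and likewise at $-\infty$.

It follows that $\int H'=0$ and $\int H'D=-\int HD'\ge0$. Together these say that

$$
\operatorname{Cov}\big(hg'(Y)-D(Y),\,D(Y)\big)\ge0 .
$$

Since $D(Y)=Y-\xi$, the Cauchy–Schwarz inequality gives the claim.

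**Any dimension.** Draw $Y^0\sim p$ and $\xi\sim\gamma_h$ independently. For $i=1,\dots,d$, obtain $Y^i$ from $Y^{i-1}$ by replacing coordinate $i$ with $S^{-1}(\xi_i)$. Here $S$ is the map above for the conditional density under $p$ of coordinate $i$, given the other coordinates of $Y^{i-1}$.

Since $\xi_i$ is independent of $Y^{i-1}$, this resamples a coordinate from its conditional law. So every $Y^i$ has law $p$. The conditional density is proportional to $e^{g(y)}e^{-y_i^2/2h}$, and by Fubini's theorem it satisfies the integrability hypothesis almost surely. The one-dimensional case therefore applies conditionally. With $D_i=Y^i_i-\xi_i$, it gives

$$
\mathbb E\big[h\,\partial_ig(Y^i)-D_i\big]=0,\qquad \mathbb E\big[(h\,\partial_ig(Y^i)-D_i)\,D_i\big]\ge0,
$$

first given the other coordinates, and then unconditionally. As before, $\operatorname{Var}D_i\le h^2\operatorname{Var}\partial_ig(Y^i)$.

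Set $Y=Y^d$. Later updates leave coordinate $i$ unchanged, so $Y-\xi=(D_1,\dots,D_d)$. Each $Y^i$ has the same law as $Y$, so summing over $i$ proves the lemma. ∎

The construction uses only conditional distribution functions. It is therefore measurable in any parameter on which $p$ depends measurably.

### A.2 Proof of the bound

Write $b_k=u^*_{t_k}$.

**The exact chain.** Set $X_0=0$ and $\mathcal F_k=\sigma(X_0,\dots,X_k,\xi_0,\dots,\xi_{k-1})$. Given $\mathcal F_k$, draw $(X_{k+1}-X_k,\ \xi_k)$ as the pair of Lemma 2 for

$$
p(y)=q_{t_k,t_{k+1}}(X_k,X_k+y),\qquad \nabla g(y)=b_{k+1}(X_k+y).
$$

The hypotheses of that lemma hold by Lemma 1 and Condition 1. Each $\xi_k$ has conditional law $\gamma_h$, so these vectors are independent, and we use them to run the sampler (1).

By (3) and $\phi_0(0)=1$, the joint density of $(X_1,\dots,X_N)$ telescopes to

$$
\phi_T(y_N)\prod_{k<N}\gamma_h(y_{k+1}-y_k),\qquad y_0=0 .
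$$

Hence $X_N$ has density $\phi_T\gamma_T=\mu$.

**One step.** Define $r_k$ by

$$
X_{k+1}=X_k+h\,b_k(X_k)+\xi_k+r_k . \tag{5}
$$

The mean formula of Lemma 1 gives $\mathbb E[r_k\mid\mathcal F_k]=0$. An $L$-Lipschitz map $b$ satisfies $\operatorname{Var}b(Z)\le\mathbb E|b(Z)-b(\mathbb EZ)|^2\le L^2\operatorname{Var}Z$. Applying Lemma 2, this inequality, and the covariance formula of Lemma 1 in turn,

$$
\mathbb E\big[|r_k|^2\mid\mathcal F_k\big]\le h^2\operatorname{Var}\big(b_{k+1}(X_{k+1})\mid\mathcal F_k\big)\le h^2L^2\operatorname{Var}(X_{k+1}\mid\mathcal F_k)\le L^2dh^3(1+Lh).
$$

The $r_k$ are martingale differences, hence orthogonal. So for $n\le N$,

$$
\Big\|\sum_{k<n}r_k\Big\|_2\le Lh\sqrt{Td(1+Lh)} .
$$

**Summation.** Let $e_n=\|\hat x_n-X_n\|_2$. The hypotheses give $\|u_{t_k}(\hat x_k)-b_k(X_k)\|_2\le\sqrt{d\epsilon}+Le_k$. Subtract (5) from (1) and sum over $k<n$. The noise cancels, leaving

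$$
e_n\le A+Lh\sum_{k<n}e_k,\qquad A=T\sqrt{d\epsilon}+Lh\sqrt{Td(1+Lh)} .
$$

Since $e_0=0$, induction gives $e_n\le A(1+Lh)^{n-1}$ for $n\ge1$. As $X_N\sim\mu$,

$$
W_2\big(\operatorname{Law}(\hat x_N),\mu\big)\le e_N\le(1+Lh)^N\sqrt{Td}\,\big(\sqrt{T\epsilon}+Lh\big)\le e^{LT}\sqrt{Td}\,\big(\sqrt{T\epsilon}+Lh\big).\qquad∎
$$

## B Proof of Proposition 1

This result goes back to Föllmer (1985) and Dai Pra (1991), and we claim no novelty for it. We use three standard facts.

- Lévy's theorem: a continuous martingale that starts at $0$ and has quadratic variation $tI$ is a Brownian motion.
- An equation $dx_t=b(t,x_t)\,dt+dw_t$, with $b$ and $\nabla_xb$ jointly continuous, has at most one solution in law from a given starting point.
- Every adapted control of finite energy satisfies (Lehec, 2013, Proposition 1)

$$
D_{\rm KL}(\mathcal Q^u\|\mathcal Q^0)\le\tfrac12\,\mathbb E\int_0^T|u_t|^2dt . \tag{6}
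$$

**The law induced by $u^*$.** Work under $\mathcal P$, with the natural filtration $(\mathcal F_t)$. The density of $\mathcal P$ with respect to $\mathcal Q^0$ on $\mathcal F_t$ is $\phi_t(x_t)$, so $x$ is Markov with transitions (3). Given $x_T\sim\mu$, it is a Brownian bridge. Hence each $x_t$ is integrable and $\mathbb E|x_T-x_t|=O(\sqrt{T-t})$.

Put $m_s=u_s^*(x_s)$. Lemma 1 gives

$$
\mathbb E[x_t-x_s\mid\mathcal F_s]=(t-s)\,m_s\qquad(s<t\le T). \tag{7}
$$

Taking $t=T$ shows that $\int_0^T\mathbb E|m_s|\,ds<\infty$. For $s<t<T$, (7) also gives

$$
(T-t)\,\mathbb E[m_t\mid\mathcal F_s]=\mathbb E[x_T-x_t\mid\mathcal F_s]=(T-t)\,m_s ,
$$

so $m$ is a martingale. Combining this with (7), $w_t=x_t-\int_0^tm_s\,ds$ is a continuous martingale. Its quadratic variation is $tI$ because $\mathcal P\ll\mathcal Q^0$. By Lévy's theorem it is a Brownian motion, so $\mathcal P$ is the law of a solution.

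For uniqueness, write

$$
\phi_t(x)=\Big(\frac T{T-t}\Big)^{d/2}e^{-\frac{|x|^2}{2(T-t)}}\int\exp\Big(\frac{x\cdot y}{T-t}-\frac{t|y|^2}{2T(T-t)}\Big)\mu(y)\,dy .
$$

The density $\mu=q_{0,T}(0,\cdot)$ has all exponential moments by Lemma 1. Dominated convergence then shows that $u^*$ and $\nabla u^*$ are jointly continuous on $[0,T)\times\mathbb R^d$. Uniqueness holds on $[0,T)$, and extends to $T$ by continuity of paths.

**Optimality.** Let $u$ have finite energy. By (6) and the entropy inequality, $\log^+\phi_T(x_T)$ is $\mathcal Q^u$-integrable. So $J(u)$ is well defined, and

$$
J(u)\ge D_{\rm KL}(\mathcal Q^u\|\mathcal Q^0)-\mathbb E_{\mathcal Q^u}\log\phi_T(x_T)=D_{\rm KL}(\mathcal Q^u\|\mathcal P)\ge0 . \tag{8}
$$

A law with mean $x+hb$ has relative entropy at least $h|b|^2/2$ with respect to $\mathcal N(x,hI)$. Apply the chain rule for relative entropy to the grid marginals of $\mathcal P$ and $\mathcal Q^0$, whose density ratio is $\phi_T(x_T)$. With (7), this gives

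$$
D_{\rm KL}(\mu\|\gamma_T)\ge\tfrac12\sum_{k<N}h\,\mathbb E_{\mathcal P}|m_{t_k}|^2 .
$$

Let $N\to\infty$. Since $m$ is continuous on $[0,T)$, Fatou's lemma yields

$$
\tfrac12\,\mathbb E_{\mathcal P}\int_0^T|m_t|^2dt\le D_{\rm KL}(\mu\|\gamma_T)=\mathbb E_{\mathcal P}\log\phi_T(x_T).
$$

Thus $u^*$ has finite energy and $J(u^*)\le0$. By (8), the minimum of $J$ is $0$, it is attained at $u^*$, and every minimizer has path law $\mathcal P$. ∎
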